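# A Short Proof That Multi-Object Tracking with Splitting Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-object tracking with splitting can be phrased as the search for a maximum-weight subgraph of a directed acyclic graph under node-wise degree restrictions. Mihaylova, Piepenbrock and Textor showed that the decision version is NP-complete, even if no object splits into more than two. Their proof passes through a version of satisfiability with bounded occurrences of literals. Here, we give a shorter proof of the same theorem from the unrestricted independent set problem. Each vertex becomes a track, and each edge forces two tracks to split onto the same detection. The reduction needs no normal form for its input, no gadget for choosing truth values, and no repair of solutions. It preserves the optimum exactly, so it also shows that the problem on general tracking graphs with $N$ nodes has no polynomial-time $N^{1/3-\varepsilon}$-approximation unless P = NP.

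## 1 INTRODUCTION

In *multi-object tracking* (MOT), detections from successive frames of a movie must be linked into trajectories. When a detection can have only one predecessor and one successor, network flow methods find optimal links in polynomial time [Wang et al., 2019]. A dividing cell, however, has two successors.

Several models for tracking dividing objects have been described as NP-hard [Haubold et al., 2016, Jug et al., 2016]. Mihaylova et al. [2026] proved NP-completeness for a model whose only constraints are degree restrictions. To our knowledge, theirs is the only published proof for this model. It first brings a Boolean formula into a form in which every literal occurs at most twice, using a result of Tovey [1984]. This step is needed because a literal node has only two children with which to serve its clauses.

We avoid this step by letting an object split repeatedly along its track. Our contributions are the following:

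1. We prove the theorem of Mihaylova et al. in full, by a short reduction from independent set on arbitrary graphs.

2. We deduce from the same reduction that, unless P = NP, the optimum on general tracking graphs is hard to approximate.

The underlying idea is classical. A set of vertices is independent exactly when their sets of incident edges are disjoint, and Karp [1972] used this fact, in complemented form, to prove hardness of set packing. The closest reduction we know is due to Andersen et al. [2019], who turn each edge into a unit resource and each vertex into a chemical reaction that consumes all its incident resources. Related all-or-nothing constraints make integer flows hard when there are multipliers [Sahni, 1974] or pairs of arcs with equal flow [Meyers and Schulz, 2009]. What we add is the observation that one track with binary splits expresses such a constraint for a vertex of any degree.

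Sections 2 and 3 give the definitions, Section 4 contains the proof, and Section 5 compares it with the original one.

## 2 BACKGROUND

**Graphs.** We write $x \to y$ for a directed edge and $\{u,v\}$ for an undirected one. Undirected graphs are simple. A *subgraph* may omit both nodes and edges, but it contains the endpoints of every edge it keeps.

**Independent sets.** A set $S$ of vertices of an undirected graph $H$ is *independent* if no edge of $H$ has both endpoints in $S$. Given $H$ and an integer $k$, the *independent set problem* asks whether there is such a set with $|S| \geq k$.

## 3 PROBLEM DEFINITION

We use the model of Mihaylova et al. [2026, Definitions 2, 3 and 5]. The spatial positions of detections play no role in its constraints, so we omit them.

**Definition 1** (Tracking Graph). *A* tracking graph *$G=(V,E,w)$ is a directed acyclic graph with a source $s$, a sink $t$, and a nonnegative weight $w(e)$ on every edge. The other nodes, which represent detections or events, are called* inner *nodes.*

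**Definition 2** (Many-To-Many and One-To-Many MOT). *Let each inner node $x$ have a set $I(x)$ of permitted indegrees and a set $O(x)$ of permitted outdegrees. A subgraph $G'$ is* feasible *if every inner node that belongs to $G'$ has a permitted indegree and a permitted outdegree in $G'$. The problem* M2M-MOT *asks for a feasible subgraph of maximum total edge weight.* O2M-MOT *is the special case in which $I(x)=\{1\}$ for all inner nodes.*

The decision versions ask whether some feasible subgraph has weight at least a given number $k$. As usual, input numbers are rational and degree sets are listed explicitly.

## 4 THEORETICAL RESULTS

The following two statements are Theorem 2 and Corollary 1 of Mihaylova et al. [2026].

**Theorem 1.** *Deciding whether an O2M-MOT instance has a feasible subgraph of weight at least $k$ is NP-complete. This remains true if $O(x)\subseteq\{1,2\}$ for every inner node $x$.*

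**Corollary 1.** *The same question is NP-complete for M2M-MOT.*

We need one textbook fact. Appendix A recalls its one-paragraph derivation from satisfiability.

**Lemma 1** (Karp, 1972). *The independent set problem is NP-hard.*

*Proof of Theorem 1 and Corollary 1.* Both problems are in NP, since the degrees and the weight of a subgraph can be checked in polynomial time. It suffices to prove hardness of the restricted O2M-MOT.

Let $(H,k)$ be an independent set instance, and let $e_1,\dots,e_m$ be the edges of $H$. We build $G$ in polynomial time as follows (Figure 1).

- For every vertex $v$ of $H$, create a *track* $s\to v_1\to v_2\to\cdots\to v_{m+1}\to t$.
- For every edge $e_j=\{u,v\}$, create a node $e_j$ with edges $u_j\to e_j$, $v_j\to e_j$ and $e_j\to t$.

This graph is acyclic. Give weight 1 to the edges leaving $s$ and weight 0 to the rest. For every inner node $x$, set $I(x)=\{1\}$ and $O(x)=\{d\}$, where $d\in\{1,2\}$ is the outdegree of $x$ in $G$. A subgraph is then feasible exactly when each of its inner nodes keeps **one incoming edge and all outgoing edges**.

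We show that $H$ has an independent set of size $r$ if and only if $G$ has a feasible subgraph of weight $r$. The reduction can therefore leave $k$ unchanged.

$\Rightarrow$ Let $S$ be independent. For every $v\in S$, take the track of $v$ together with the paths $v_j\to e_j\to t$ for all $e_j\ni v$. Each inner node taken keeps all its outgoing edges. It has exactly one incoming edge, because no $e_j$ has two endpoints in $S$. This subgraph is feasible and has weight $|S|$.

$\Leftarrow$ Let $G'$ be feasible, and let $S$ be the set of all $v$ for which $G'$ contains $s\to v_1$. The weight of $G'$ is $|S|$. Since inner nodes keep all outgoing edges, $G'$ contains the whole track of every $v\in S$, and hence $v_j\to e_j$ for all $e_j\ni v$. No node $e_j$ has two incoming edges in $G'$, so $S$ is independent. □

```
s → a1 → a2 → a3 → t
       ↘
         e1 ─────→ t
       ↗
s → b1 → b2 → b3 → t
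            ↘
              e2 → t
            ↗
s → c1 → c2 → c3 → t
```

Figure 1: The construction for the graph with edges $e_1=\{a,b\}$ and $e_2=\{b,c\}$. The nodes $s$ and $t$ are drawn several times. Node $v_j$ is a detection in frame $j$, and $e_j$ is a detection in frame $j+1$. Objects $a$ and $c$ can be tracked together. Objects $a$ and $b$ cannot, since both would need $e_1$ as a child.

The proof of the theorem is now complete. Note that $G$ is sparse: every inner node has at most two incoming and two outgoing edges. Because weight equals cardinality, we also obtain a bound on approximation.

**Corollary 2.** *Let $0<\varepsilon<1/3$. Unless P = NP, no polynomial-time algorithm approximates O2M-MOT on tracking graphs with $N$ nodes within a factor of $N^{1/3-\varepsilon}$. This holds even if all weights are 0 or 1 and every $O(x)$ is $\{1\}$ or $\{2\}$.*

*Proof.* For every $\delta>0$, it is NP-hard to approximate the largest clique of an $n$-vertex graph within $n^{1-\delta}$ [Zuckerman, 2007]. By complementation, the same holds for independent sets. If $H$ has $n\ge2$ vertices, then $G$ has $N=n(m+1)+m+2\le n^3$ nodes. The two optima are equal, and every feasible subgraph yields an independent set whose size is its weight. An $N^{1/3-\varepsilon}$-approximation would thus give an $n^{1-3\varepsilon}$-approximation for independent set. □

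The instances of Mihaylova et al. have two features that their theorem does not require: splitting is always optional, and it is confined to one of three frames. For completeness, we recover these features by a standard incidence graph construction. Nothing above depends on it.

**Proposition 1.** *The decision version of O2M-MOT is NP-complete on graphs with five consecutive layers $\{s\},D_1,D_2,D_3,\{t\}$ and weights in $\{0,1\}$, where $O(x)=\{1,2\}$ on $D_2$ and $O(x)=\{1\}$ on $D_1\cup D_3$.*

*Proof.* We reduce from three-dimensional matching, which is NP-complete [Karp, 1972]. Given disjoint sets $X,Y,Z$ of size $q$ and a set $M\subseteq X\times Y\times Z$, this problem asks whether $M$ contains $q$ pairwise disjoint triples.

Put $D_1=X$, $D_2=M$ and $D_3=Y\cup Z$. For each triple $\mu=(x,y,z)\in M$, add $x\to\mu$, $\mu\to y$ and $\mu\to z$. Join $s$ to all of $D_1$, and all of $D_3$ to $t$. Give weight 1 to the edges entering $t$ and weight 0 to the rest, and set $k=2q$.

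$\Rightarrow$ Given $q$ disjoint triples, delete all other nodes of $D_2$. What remains is feasible and has weight $2q$.

$\Leftarrow$ The triples in a feasible subgraph have distinct elements of $X$, since each needs its incoming edge and $O(x)=\{1\}$ on $X$. So there are at most $q$ of them. If the weight is at least $2q$, they cover both $Y$ and $Z$. Hence there are exactly $q$, and they are pairwise disjoint. □

## 5 DISCUSSION AND CONCLUSIONS

The two proofs of Theorem 1 can be compared from a common starting point, the satisfiability problem.

The original proof transforms the formula three times: it converts to 3-CNF, bounds the occurrences of variables by Tovey's construction, and removes variables that occur with only one sign. It then builds a graph of variable, literal and clause nodes. The subgraph obtained from a satisfying assignment is in general infeasible, and is repaired in three rounds of deletions.

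The present proof has one preliminary step, given in Appendix A, and that step does nothing to control degrees. The limit of two children is met by the tracks themselves, which handle one edge of $H$ per frame. There are two kinds of inner nodes and one degree rule for both. Under this rule, a feasible subgraph is determined by the edges it takes from $s$, so nothing needs to be chosen or repaired afterwards.

As in the original theorem, the results concern general tracking graphs with degree restrictions that may vary between nodes. They make no claim about subclasses in which, for example, edges and weights are determined by distances between detections.

## A PROOF OF LEMMA 1

This is the reduction of Karp [1972] for cliques, stated for the complement graph. Satisfiability of formulas in conjunctive normal form is NP-hard [Cook, 1971]. Given such a formula with $k$ clauses, create a vertex for every occurrence of a literal. Join two occurrences if they lie in the same clause or are negations of each other. From a satisfying assignment, we get an independent set of size $k$ by picking one true literal in each clause. Conversely, an independent set of size at least $k$ contains one literal from each clause and no contradictory pair. Making these literals true satisfies the formula. □
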